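# A sharp codegree threshold in the upper tail problem for regular hypergraphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a connected regular graph $H$, the cheapest way to give a sparse random graph too many copies of $H$ is to plant a clique or a hub. We ask when this remains true for a connected $\Delta$-regular $r$-uniform hypergraph $H$. For fixed $r\ge3$, large $\Delta$, and edge density $n^{-1/(\Delta+1)}\ll p\ll1$, there is a sharp threshold in the maximum codegree of $H$, located at $\log\Delta/\log(r-1)$.

If the codegrees are at most $1-\varepsilon$ times this value, we determine the large deviation rate for every such $H$, and it is given by the same formula as for graphs. If they may be $1+\varepsilon$ times this value and $r$ divides $\Delta$, we construct an $H$ for which a different planting beats both the clique and the hub.

## 1. Introduction

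### 1.1. The upper tail problem

Let $G^{(r)}_{n,p}$ be the binomial random $r$-uniform hypergraph, or *$r$-graph*, and let $t(H,\cdot)$ be the homomorphism density of a fixed $r$-graph $H$. The upper tail problem concerns the asymptotics, for fixed $\delta>0$, of
$$R_H(n,p,\delta)=-\log\mathbb P\left(t(H,G^{(r)}_{n,p})\ge(1+\delta)p^{|E(H)|}\right).$$
For graphs, work of Chatterjee and Varadhan [3], Chatterjee and Dembo [2], Harel, Mousset and Samotij [10] and others reduces this to a variational problem. The sparse variational problem was solved by Lubetzky and Zhao [12] for cliques, and by Bhattacharya, Ganguly, Lubetzky and Zhao [1] in general.

For regular graphs, the answer can be written in a form that makes sense for all $r$. Call $I\subseteq V(H)$ *independent* if it meets every edge at most once, and let $P_H(x)=\sum_I x^{|I|}$ be the sum over independent sets. Put
$$\sigma_H(\delta)=\min\left\{\delta^{r/|V(H)|},\ r\theta\right\},\qquad\text{where }\theta>0\text{ solves }P_H(\theta)=1+\delta .$$
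If $r=2$, $H$ is connected and $\Delta$-regular with $\Delta\ge2$, and $p\to0$ not too quickly, then
$$R_H(n,p,\delta)\sim\frac{\sigma_H(\delta)}{r!}\,n^rp^\Delta\log(1/p).\tag{1.1}$$
The first term of the minimum is the cost of planting a clique. The second is the cost of planting a *hub*, which consists of all edges meeting a given vertex set.

For $r\ge3$, Liu and Zhao [11] showed that cliques and hubs do not always suffice. They introduced more general *mixed hubs* and conjectured a formula for the rate in terms of them. They determined the rate for cliques and for the Pasch configuration (four alternate faces of an octahedron). Cook, Dembo and Pham [5] extended the range of $p$. Cook and Nguyen [6] proved a lower bound on $R_H$ under certain edge-covering assumptions, and settled balanced complete $r$-partite $r$-graphs, tight cycles of most lengths, and the Fano plane.

### 1.2. Regular hypergraphs

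The counterexample in [11] has vertices of degree one. In contrast, every regular example above obeys (1.1). For the Pasch configuration and the Fano plane, this can be checked from $P_H=1+6x+3x^2$ and $P_H=1+7x$. So it is natural to ask:

*Which connected regular hypergraphs obey the graph formula (1.1)?*

For large degree, there is a threshold in the *codegree*, the number of edges containing a given pair of vertices.

**Theorem 1.1.** *Fix $r\ge3$ and $0<\varepsilon<1$, and let $\Delta$ be sufficiently large in terms of $r$ and $\varepsilon$. Suppose $n^{-1/(\Delta+1)}\ll p\ll1$.*

*(a) If $H$ is a connected $\Delta$-regular $r$-graph whose codegrees are at most*
$$(1-\varepsilon)\frac{\log\Delta}{\log(r-1)},$$
*then (1.1) holds for every $\delta>0$.*

*(b) If $r$ divides $\Delta$, then there are a connected $\Delta$-regular $r$-graph $H$ whose codegrees are at most*
$$(1+\varepsilon)\frac{\log\Delta}{\log(r-1)}$$
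*and a $\delta>0$ such that*
$$\limsup_{n\to\infty}\frac{R_H(n,p,\delta)}{n^rp^\Delta\log(1/p)}<\frac{\sigma_H(\delta)}{r!}.$$

Part (a) assumes nothing about the size or symmetry of $H$. It covers every connected regular linear $r$-graph of large degree. It follows from the more general Theorem 2.2, which also covers all but finitely many simple 2-designs with block size $r$.

The location of the threshold has a short heuristic explanation. Suppose that $H$ has many pieces which are attached to the rest by few edges. Leaving one such piece outside the planted clique can cost a factor as small as $\Delta^{1/\lambda}$ in the number of copies, where $\lambda$ is the maximum codegree. A suitable mixed hub allows any one of $r-1$ pieces to be left out. This choice pays for itself when $r-1>\Delta^{1/\lambda}$, which never happens for graphs. Most of our work goes into showing that nothing else does better.

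### 1.3. Paper organization

Section 2 states our results on the variational problem and deduces Theorem 1.1. Section 3 constructs the counterexample. Section 4 bounds the variational problem in terms of a sum over vertex labelings of $H$. Section 5 maximizes this sum and ends with comments on small degrees.

## 2. The variational problem

### 2.1. Notation

Throughout, $r\ge3$ and $H=(V,E)$ is a $\Delta$-regular $r$-graph. Let $\lambda$ be its maximum codegree, and let $D$ be the largest number of neighbors of a vertex. Set
$$M=\frac{|V|}r=\frac{|E|}\Delta,\qquad m=\frac{(r-1)\Delta}{r\lambda},\qquad m_1=\frac{D+1}r,\qquad L=\log(r-1).$$
Then $rm\le D\le(r-1)\Delta$ and $m\le m_1\le M$. We write $P=P_H$ and
$$\Psi(v)=\max\{P(v/r),\ 1+v^M\}.$$
Thus $\sigma_H(\delta)$ is the unique $v>0$ with $\Psi(v)=1+\delta$.

Integrals over powers of $[n]$ use the uniform probability measure. For an edge $e$ we write $x_e=(x_u)_{u\in e}$, so that $t(H,W)=\int\prod_{e\in E}W(x_e)$. The notation $f\lesssim g$ means $f=O(g)$.

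### 2.2. The variational problem

A *weighted $r$-graph* is a symmetric function $W:[n]^r\to[0,1]$ that vanishes on tuples with a repeated entry. Define
$$I_p(W)=\sum_{i_1<\dots<i_r}I_p(W(i_1,\dots,i_r)),\qquad I_p(x)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p},$$
and
$$\phi(H,n,p,\delta)=\inf\left\{I_p(W):t(H,W)\ge(1+\delta)p^{|E|}\right\}.$$
We abbreviate $\Lambda=n^rp^\Delta\log(1/p)/r!$.

**Theorem 2.1** (Reduction to the variational problem [5, Theorem 1.1]). *Fix $H$ and $\delta>0$. If $n^{-1/(\Delta+1)}\ll p<1$, then*
$$(1-o(1))\,\phi(H,n,p,\delta-o(1))\le R_H(n,p,\delta)\le(1+o(1))\,\phi(H,n,p,\delta+o(1)).$$

We prove the following two theorems.

**Theorem 2.2** (Solution below the threshold). *For every $r\ge3$ and $\varepsilon>0$ there is a $D_0$ with the following property. Let $H$ be a connected $\Delta$-regular $r$-graph with $D\ge D_0$ and*
$$\frac{(r-1)\Delta}{\lambda}\cdot\frac{\log D}{D}\ge(1+\varepsilon)\log(r-1).\tag{2.1}$$
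*Then $\phi(H,n,p,\delta)\sim\sigma_H(\delta)\Lambda$ for every $\delta>0$ and $n^{-1/\Delta}\ll p\ll1$.*

**Theorem 2.3** (Failure above the threshold). *Fix $r\ge3$ and $\varepsilon>0$. For every sufficiently large multiple $\Delta$ of $r$, there are a connected $\Delta$-regular $r$-graph $H$ with $\lambda\le(1+\varepsilon)(\log\Delta)/L$ and numbers $\delta>0$ and $\sigma'<\sigma_H(\delta)$ such that*
$$\phi(H,n,p,2\delta)\le(\sigma'+o(1))\Lambda\qquad\text{for }n^{-1/\Delta}\ll p\ll1.$$

*Proof of Theorem 1.1.* In (a), $D\ge(r-1)\Delta/\lambda$ is large. Since $D\le(r-1)\Delta$ and $(\log x)/x$ is decreasing for large $x$, the left side of (2.1) is at least $(\log\Delta)/\lambda\ge(1+\varepsilon)L$. Now apply Theorems 2.1 and 2.2, using the monotonicity of $\phi$ in $\delta$ and the continuity of $\sigma_H$. Part (b) follows from Theorems 2.1 and 2.3. ∎

*Remark.* If all nonzero codegrees of $H$ are equal, then the left side of (2.1) is $\log D$. In that case Theorem 2.2 only requires $D$ to be large in terms of $r$. This gives the claim about designs in the introduction.

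Theorem 2.2 also confirms [11, Conjecture 3.5] for every $H$ that it covers. Indeed, the conjectured rate is an upper bound for the true rate [11, Lemma 3.6], and it is at most $\sigma_H$.

### 2.3. Planting mixed hubs

We recall the construction of Liu and Zhao. A *type* is a tuple $\tau\in[0,1]^r$ with coordinate sum $1$. A *labeling* of $H$ is a map $f:V\to[0,1]$ such that each $f_e$ is either a type or $\mathbf 0=(0,\dots,0)$.

**Lemma 2.4** ([11, Section 3]). *Let $\mathcal S$ be a finite set of types that is closed under permuting coordinates. Choose $z_t>0$ for each positive value $t$ occurring in $\mathcal S$, and put $z_0=1$. Suppose that*
$$\sum_f\prod_{u\in V}z_{f(u)}>1+\delta,\tag{2.2}$$
*where $f$ ranges over the labelings with every $f_e\in\mathcal S\cup\{\mathbf 0\}$. Then for $n^{-1/\Delta}\ll p\ll1$,*
$$\phi(H,n,p,\delta)\le(\mathrm{Vol}+o(1))\Lambda,\qquad\text{where }\mathrm{Vol}=\sum_{\tau\in\mathcal S}\prod_{i=1}^rz_{\tau_i}.$$

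*Proof.* For $t>0$, choose disjoint sets $V_t\subseteq[n]$ with $|V_t|\sim z_tp^{t\Delta}n$. Let $V_0$ contain the remaining vertices. Give weight $1$ to the edges in the boxes $\prod_iV_{\tau_i}$ with $\tau\in\mathcal S$, and weight $p$ to all other edges. The resulting $W$ has $I_p(W)\sim\mathrm{Vol}\cdot\Lambda$.

A labeling $f$ has exactly $\Delta\sum_uf(u)$ nonzero edges. Hence the maps sending each $u$ into $V_{f(u)}$ contribute $(1+o(1))p^{|E|}\prod_uz_{f(u)}$ to $t(H,W)$. ∎

For a hub of volume $v$, the set $\mathcal S$ consists of the permutations of $(1,0,\dots,0)$, and the sum in (2.2) is $P(v/r)$. For a clique of volume $v$, we have $\mathcal S=\{(1/r,\dots,1/r)\}$, and the sum is $1+v^M$ when $H$ is connected. This proves the upper bound in Theorem 2.2.

## 3. A regular counterexample

*Proof of Theorem 2.3.* In this proof, asymptotic notation refers to $\Delta\to\infty$ through multiples of $r$. Put $\lambda_0=\lfloor(1+\varepsilon)(\log\Delta)/L\rfloor$. We build $H$ from two kinds of $\Delta$-regular blocks.

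*The small block.* Choose a prime $k\sim(r-1)\Delta/\lambda_0$ with $(k-1)(\lambda_0-r^2)\ge(r-1)\Delta$. The affine group of $\mathbb Z_k$ is 2-transitive and has order $k(k-1)$. So each of its orbits on $r$-sets has constant codegree at most $r(r-1)$.

The complete $r$-graph on $\mathbb Z_k$ has codegree greater than $\lambda_0$. Therefore some union of orbits has constant codegree in $[\lambda_0-r^2,\lambda_0]$, and hence degree at least $\Delta$. This union splits into translation orbits, each of which is connected and $r$-regular. Let $A$ consist of $\Delta/r$ of them.

Delete one edge of $A$ and call its $r$ vertices *ports*. The resulting small block is still connected.

*The large block.* By Wilson's theorem [14], for every large $q\equiv1\pmod{r(r-1)}$ there is an $r$-graph on $q$ vertices in which every pair has codegree one. Take $q=(r-1)\Delta+1$, so that this $r$-graph is $\Delta$-regular.

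Delete an edge $\{y_1,\dots,y_r\}$ and take $K=\Delta^3$ disjoint copies of the result. For $1\le i<K$, add the edge $\{y_1^{(i+1)},y_2^{(i)},\dots,y_r^{(i)}\}$. The resulting large block is connected and linear. Its ports are $y_1^{(1)},y_2^{(K)},\dots,y_r^{(K)}$.

In both blocks, the ports have degree $\Delta-1$ and all other vertices have degree $\Delta$.

*The hypergraph.* Take $g=\Delta/r$ groups of $r-1$ disjoint blocks each. Exactly one block in total is large, and all others are small. Add a vertex $u$. For each group and each $i\in[r]$, add the edge formed by $u$ and the $i$th ports of the blocks in that group.

The resulting $H$ is connected and $\Delta$-regular, and its codegrees are at most $\lambda_0$. It has $O(\Delta^2)$ vertices outside the large block, so $M\sim Kq/r$.

*The clique beats the hub.* Define $v$ and $\delta$ by
$$\log v=\left(1+\frac\varepsilon2\right)\frac{r\log\Delta}q,\qquad\delta=v^M.$$
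Note that $v=1+o(1)$. Each of the $K$ copies in the large block has at most $q+2^r$ independent sets. Hence
$$\log P(v/r)\le\log P(1)\le K\log(q+2^r)+O(\Delta^2)=(1+o(1))K\log\Delta<M\log v.$$
Thus $\sigma_H(\delta)=v$.

*A better planting.* Let $\mathcal S$ consist of $(1/r,\dots,1/r)$ and the $r(r-1)$ permutations of $(2/r,1/r,\dots,1/r,0)$. Choose $z=z_{1/r}$ and $y=z_{2/r}$ so that
$$z^r=v(1-2/M),\qquad r(r-1)\,yz^{r-2}=v/M.$$
The volume is $\sigma'=v(1-1/M)<v$.

Label $u$ by $2/r$. In each group, choose one small block and label its vertices $0$. Label all remaining vertices $1/r$. This produces at least $(r-1)^{g-1}$ labelings counted in (2.2), each contributing
$$y\,z^{rM-1-gk}\gtrsim M^{-1}v^{M-gk/r}.$$
By the choice of $k$,
$$\frac kr\log v=\left(\frac{1+\varepsilon/2}{1+\varepsilon}+o(1)\right)\log(r-1).$$
So the sum in (2.2) is at least $v^Me^{\Omega(\Delta)}/M$. As $M=O(\Delta^4)$, this exceeds $1+2\delta$ for large $\Delta$. Lemma 2.4 finishes the proof. ∎

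## 4. Reduction to labelings

### 4.1. Preliminaries

**Theorem 4.1** (Finner's inequality [8]). *Let $\Omega$ be a finite set with a measure. Let $(S_j)$ be a list of subsets of a finite set $V$ that covers every element exactly $\Delta$ times. Then for all $g_j:\Omega^{S_j}\to\mathbb R_{\ge0}$,*
$$\int_{\Omega^V}\prod_jg_j(x_{S_j})^{1/\Delta}\le\prod_j\left(\int_{\Omega^{S_j}}g_j\right)^{1/\Delta}.$$

We also use Shearer's lemma [4]. It states that if the sets $S_j$ cover every element at least $\Delta$ times, and a family $\mathcal A\subseteq\Omega^V$ has at most $n_j$ restrictions to $S_j$, then $|\mathcal A|\le\prod_jn_j^{1/\Delta}$.

Finally, by [12, Corollary 3.5], as $p\to0$ we have
$$I_p(p+x)\ge(1-o(1))\,x^2\log(1/p)\quad\text{uniformly for }0\le x\le1-p.\tag{4.1}$$

### 4.2. Profiles

A *profile* is a finitely supported, permutation-invariant function $w$ from the set of types to $\mathbb R_{\ge0}$. Its *volume* is $\sum_\tau w(\tau)$. With the convention $w(\mathbf 0)=1$, define
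$$\mathrm{wt}(f)=\prod_{e\in E}w(f_e)^{1/\Delta},\qquad Z(w)=\sum_{f\text{ a labeling}}\mathrm{wt}(f).$$
The value $w(\mathbf 0)$ is not counted in the volume, and it remains $1$ when a profile is rescaled.

The next proof sorts vertices by degree, as in [1, 11], but treats all scales at once.

**Proposition 4.2.** *Suppose $\Delta>(r-1)\lambda$, and fix $0<v<v'$. If $p\to0$ and $W=W_n$ are weighted $r$-graphs with $I_p(W)\le v\Lambda$, then*
$$\limsup_{n\to\infty}\,p^{-|E|}\,t(H,W)\le\sup\{Z(w):w\text{ has volume at most }v'\}.$$

*Proof.* Implied constants here depend only on $H$ and $v$. Note that $\Delta\ge3$.

Put $U=\max\{W-p,0\}$. By (4.1), $\int U^2\le(v+o(1))p^\Delta$. Hence $S=\{U\ge1/\log(1/p)\}$ has measure $O(p^\Delta\log^2(1/p))$. We have $W/p\le F+F'$, where
$$F=1_{S^c}+1_S\,U/p,\qquad F'=1_S+1_{S^c}\,U/p.$$
Here $\int F^\Delta=O(1)$, and $\int(F')^\Delta=o(1)$ because $\Delta\ge3$. Expanding and applying Theorem 4.1 gives $p^{-|E|}t(H,W)\le t(H,F)+o(1)$.

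For $x\in[n]$, define $d(x)$ and the *scale* $s(x)\in[0,1]$ by
$$d(x)=\max\left\{1,\int F(x,\cdot)^\Delta\right\}=p^{-\Delta s(x)}.$$
Let $\nu$ be the measure on $[n]$ with density $d$. Its total mass is $O(1)$.

We claim that for every $e\in E$ and every symmetric $B\subseteq[n]^r$,
$$\int1_B(x_e)\prod_{e'\in E}F(x_{e'})\lesssim\min\left\{\int_BF^\Delta,\ \nu^{\otimes r}(B)\right\}^{1/\Delta}.\tag{4.2}$$
The first bound follows directly from Theorem 4.1. For the second, fix $x_e$ and apply Theorem 4.1 in the other variables. This bounds the left side by
$$\int1_B(x_e)\prod_{e'\in E}g_{e'}(x_{e\cap e'})^{1/\Delta}\,dx_e,\qquad\text{where }g_{e'}=\int F(x_{e'})^\Delta\,dx_{e'\setminus e}.$$
Since $\Delta>(r-1)\lambda$, each $u\in e$ lies in an edge $e_u$ with $e_u\cap e=\{u\}$, and $g_{e_u}\le d$. Replace $1_B$ and the $r$ functions $g_{e_u}$ by the single function $1_B(x_e)\prod_{u\in e}d(x_u)$. Every variable is still covered exactly $\Delta$ times, so a second application of Theorem 4.1 proves (4.2).

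Pass to a subsequence along which the limit superior is attained and the image of $\nu$ under $s$ converges weakly to a measure $\mu$ on $[0,1]$. Fix $\zeta>0$. Let $T$ be the finite set consisting of $0$ and the atoms of $\mu$ of mass greater than $\zeta$. Let $\Sigma$ be the set of all types. Any $r-1$ coordinates of a type determine the last, so Fubini's theorem gives $\mu^{\otimes r}(\Sigma\setminus T^r)\lesssim\zeta$.

Choose $\rho>0$ so that the intervals $J_t=(t-\rho,t+\rho)$, $t\in T$, are disjoint, and so that $|\sum_i\tau_i-1|>(r+1)\rho$ for all $\tau\in T^r\setminus\Sigma$. Let $J$ be the union of these intervals. As $\xi\downarrow0$, the closed sets
$$C_\xi=\left\{\tau\in[0,1]^r\setminus J^r:\Big|\sum_i\tau_i-1\Big|\le\xi\right\}$$
decrease to $\Sigma\setminus J^r$. Fix $0<\xi\le\rho$ with $\mu^{\otimes r}(C_\xi)\lesssim\zeta$.

We discard four sets $B$ of tuples $x\in[n]^r$.

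1. Those outside $S$ with some $s(x_i)\ge\rho$. Here $\int_BF^\Delta\lesssim p^{\Delta\rho}$ by Markov's inequality.
2. Those in $S$ with $\sum_is(x_i)>1+\xi$. Here $F\le1/p$ gives $\int_BF^\Delta\le p^{\Delta\xi}\nu^{\otimes r}(B)=o(1)$.
3. Those in $S$ with $\sum_is(x_i)<1-\xi$. Here $\nu^{\otimes r}(B)\le p^{-\Delta(1-\xi)}\int1_S=o(1)$.
4. Those in $S$ with $(s(x_i))_i\in C_\xi$. Here $\limsup\nu^{\otimes r}(B)\lesssim\zeta$ by weak convergence.

By (4.2), setting $F$ to zero on these tuples decreases $t(H,F)$ by $O(\zeta^{1/\Delta})+o(1)$.

Put $V_t=s^{-1}(J_t)$ and $V_\tau=\prod_iV_{\tau_i}$. Every remaining tuple lies in $V_0^r\setminus S$, or in $V_\tau\cap S$ for some $\tau\in T^r\cap\Sigma$. For these $\tau$, set $w(\tau)=\int_{V_\tau\cap S}F^\Delta$. This profile has volume at most $p^{-\Delta}\int U^2\le v'$ for large $n$.

Split the remaining integral according to the class $V_{f(u)}$ containing each $x_u$. By Theorem 4.1, the part indexed by $f$ is at most $\mathrm{wt}(f)$. Thus $t(H,F)\le Z(w)+O(\zeta^{1/\Delta})+o(1)$, and we let $\zeta\to0$. ∎

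## 5. Solution to the variational problem below the threshold

The main step is the following inequality, which has no error term.

**Theorem 5.1.** *Under the hypotheses of Theorem 2.2, every profile $w$ of volume $v$ satisfies $Z(w)\le\Psi(v)$.*

In this section $r$ and $\varepsilon$ are fixed, and $m$ is sufficiently large in terms of them. Asymptotic notation refers to $m\to\infty$ and is uniform in $H$ and $w$.

We split the volume as $v=a+b+c$, where:

- $a=r\,w(1,0,\dots,0)$ is the mass of the hub types;
- $c=w(1/r,\dots,1/r)$ is the mass of the clique type;
- $b$ is the mass of all other types.

Put $c_0=e^{(1+\varepsilon)L/m}$.

### 5.1. Profiles with a heavy clique

We first show that a piece of $H$ with small boundary must be large.

**Lemma 5.2.** *Let $C\subseteq V$ be nonempty, and let $E_C$ be a set of edges contained in $C$. If fewer than $\Delta$ edges outside $E_C$ meet $C$, then $|E_C|\ge(1-o(1))m\Delta$.*

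*Proof.* Let $k=|C|$. A single vertex meets $\Delta$ edges, so $k\ge2$. Counting incidences and pairs gives
$$(k-r)\Delta<r|E_C|\le\frac{\lambda k(k-1)}{r-1}.\tag{5.1}$$
Two vertices of $C$ meet at least $2\Delta-\lambda$ edges, so $|E_C|>\Delta-\lambda$. With the upper bound in (5.1), this gives $k^2>\Delta/\lambda-1$, so $k\to\infty$.

Comparing the two ends of (5.1) now yields $k>(1-r/k)rm=(1-o(1))rm$. The lower bound in (5.1) completes the proof. ∎

The constant $r-1$ in the threshold comes from the next lemma. The idea is to treat the clique label and the zero label as a single label.

**Lemma 5.3** (Heavy clique). *If $H$ is connected and $c\ge c_0$, then $Z(w)\le1+v^M$.*

*Proof.* Let a bar denote the operation of replacing every label $0$ or $1/r$ by a symbol $*$. Define $\bar w(\gamma)$ to be the sum of $w(\tau)$ over the types $\tau$ with $\bar\tau=\gamma$. Then $\bar w$ has total mass $v$, and $\bar w(*,\dots,*)=c$. By Theorem 4.1 with counting measure,
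$$\sum_g\prod_{e\in E}\bar w(g_e)^{1/\Delta}\le v^M.$$
Since $H$ is connected, the only labelings with $\bar f\equiv*$ are the two constant ones. Their total weight is $1+c^M$. It therefore suffices to prove that for every $g\not\equiv*$,
$$\sum_{f:\bar f=g}\mathrm{wt}(f)\le\prod_{e\in E}\bar w(g_e)^{1/\Delta}.\tag{5.2}$$

Fix such a $g$ for which the sum is nonempty. Call an edge *pure* if $g_e=(*,\dots,*)$. On a pure edge, $f$ is identically $0$ or identically $1/r$.

An impure edge $e$ has $j_e\le r-1$ starred vertices. Its labels sum to $1$, so $g$ determines the number $i_e$ of its zero labels. Thus $f_e$ is one of $n_e=\binom{j_e}{i_e}$ types, each of weight $\bar w(g_e)/n_e$. Writing $e_0(f)$ for the number of edges with $f_e=\mathbf 0$, we see that (5.2) follows from
$$\sum_{f:\bar f=g}c^{-e_0(f)/\Delta}\le\prod_{e\text{ impure}}n_e^{1/\Delta}.\tag{5.3}$$

The pure edges divide the starred vertices into connected components, possibly singletons, which we call *clusters*. Each $f$ is constant on every cluster. By connectivity, every cluster meets an impure edge. Call a cluster *exposed* if it meets at least $\Delta$ impure edges, and *hidden* otherwise.

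By Shearer's lemma, the number of possible assignments of labels to the exposed clusters is at most the right side of (5.3). Fix one such assignment. It remains to show that its extensions contribute at most $1$ to the left side.

By Lemma 5.2, a hidden cluster contains at least $(1-o(1))m\Delta$ pure edges. Since $c\ge c_0$, it follows that
$$c^{-e_0(f)/\Delta}\le(r-1)^{-\#\{\text{hidden clusters labeled }0\}}.$$
Go through the impure edges in a fixed order. At an edge $e$, reveal the labels of the $k\le r-1$ hidden clusters that meet $e$ and have not yet been revealed. The number of zeros on $e$ is prescribed. So, given the earlier choices, the possible sets of newly revealed zero clusters form an antichain $\mathcal A$. The LYM inequality gives
$$\sum_{A\in\mathcal A}(r-1)^{-|A|}\le\sum_{A\in\mathcal A}\binom k{|A|}^{-1}\le1.$$
Every hidden cluster is revealed at some step. Summing over the steps in reverse order proves (5.3). ∎

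### 5.2. Profiles without hubs

Write $\mathbb H$ for Shannon entropy and $h$ for the binary entropy function. We will use the identity
$$\max_{0\le q\le1}\big(\alpha h(q)+q\log x\big)=\alpha\log(1+x^{1/\alpha})\qquad(\alpha>0).\tag{5.4}$$
Set
$$\kappa=\frac{r^2}m,\qquad\beta=\kappa+r\left(\frac rm\right)^{1/(r-1)}.$$
Both are $o(1)$. The next proof reveals the vertices in a random order, a device taken from Radhakrishnan's proof of Brégman's theorem [13].

**Lemma 5.4.** *Let $f$ be a random map from $V$ to a finite set. Let $X=(X_1,\dots,X_r)$ list the values of $f$ on an independent, uniformly random ordered edge. Then*
$$\frac{\mathbb H(f)}M\le\kappa\,\mathbb H(X_1)+(\beta-\kappa)\,\mathbb H(X_2\mid X_1)+r\,\mathbb H(X_r\mid X_1,\dots,X_{r-1}).$$

*Proof.* A *star at $u$* is a set of edges through $u$ that pairwise meet only in $u$. An edge through $u$ shares a further vertex with fewer than $(r-1)\lambda$ other edges through $u$. The Hajnal–Szemerédi theorem [9] says that a graph of maximum degree less than $k$ has a proper $k$-coloring whose class sizes differ by at most one. So the edges through $u$ can be partitioned into stars, each of size at least $\lfloor\Delta/((r-1)\lambda)\rfloor\ge m/r$.

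Independently of $f$, choose one of these stars for each $u$, with probability proportional to its size, and order $V$ uniformly at random. By the chain rule, $\mathbb H(f)$ is the sum over $u$ of the entropy of $f(u)$ given the earlier values. Suppose the star at $u$ has $j$ edges. We bound the term of $u$ in one of three ways.

* If $u$ comes first among the vertices of its star, use $\mathbb H(f(u))$. This has probability at most $1/j\le r/m$.
* If $u$ comes last in some edge of its star, choose such an edge $e$ uniformly and use $\mathbb H(f(u)\mid f_{e\setminus u})$.
* Otherwise, choose an earlier vertex $u'$ of the star uniformly and use $\mathbb H(f(u)\mid f(u'))$. This has probability at most $\int_0^1(1-t^{r-1})^j\,dt\le j^{-1/(r-1)}$.

By symmetry within a star, each edge through $u$ is used in the second case with probability at most $1/\Delta$. Likewise, each pair $(e,u')$ with $u\in e$ and $u'\in e\setminus\{u\}$ is used in the third case with probability at most $(r/m)^{1/(r-1)}/((r-1)\Delta)$.

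Averaging and summing over the $rM$ vertices gives the stated bound, with each entropy on the right additionally conditioned on the random ordered edge. Dropping that conditioning can only increase the right side. ∎

We apply this to a labeling $f$ sampled with probability $\mathrm{wt}(f)/Z(w)$. For this distribution,
$$\frac{\log Z(w)}M=\frac{\mathbb H(f)}M+\mathbb E\log w(X).\tag{5.5}$$

**Lemma 5.5** (No hubs). *If $a=0$, then*
$$\frac{\log Z(w)}M\le\kappa\log\left(1+c^{1/\kappa}\right)+\beta\log\left(1+r(b/r)^{1/\beta}\right).$$
*In particular,*
$$\log Z(w)=O(M/m)\qquad\text{if }a=0,\ b\le5/2,\text{ and }c\le c_0.\tag{5.6}$$

*Proof.* Since $a=0$, the first $r-1$ coordinates of $X$ determine the last. So the final term in Lemma 5.4 vanishes.

Let $\xi$ be the probability that the tuple $X$ is nonconstant, and let $h_*$ be the entropy of $X$ given this event. A nonconstant tuple has at least $r$ rearrangements, all equally likely, so $h_*\ge\log r$. Let $q$ be the probability that $X\ne\mathbf 0$ given that $X$ is constant. (Terms conditioned on a null event are omitted below.) Then
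$$\mathbb H(X_1)\le h(\xi)+(1-\xi)h(q)+\xi h_*,\qquad\mathbb H(X_2\mid X_1)\le h(\xi)+\xi h_*.$$
By Jensen's inequality,
$$\mathbb E\log w(X)\le(1-\xi)\,q\log c+\xi(\log b-h_*).$$
Substituting into Lemma 5.4 and (5.5), we obtain
$$\frac{\log Z(w)}M\le(1-\xi)\big(\kappa h(q)+q\log c\big)+\beta h(\xi)+\xi\big(\log b-(1-\beta)\log r\big).$$
Now apply (5.4) twice.

For (5.6), note that $c_0^{1/\kappa}=O(1)$, that $b/r\le5/6$, and that $1/\beta\gtrsim m^{1/(r-1)}$. ∎

### 5.3. Estimates for hubs

Let $w^\circ$ be the profile obtained from $w$ by setting the hub types to zero. Part (iii) below is the standard occupancy form of a bound of Cutler and Radcliffe [7].

**Lemma 5.6.** *The following hold.*

*(i) $Z(w)\le P(a/r)\,Z(w^\circ)$.*

*(ii) $Z(w)\le y^MZ(w^\circ/y)$ for every $y\ge1+a$.*

*(iii) For all $0\le x\le v$,*
$$\log\frac{P(v/r)}{P(x/r)}\ge\frac M{m_1}\log\frac{1+m_1v}{1+m_1x}\ge\frac{M(v-x)}{1+m_1v}.$$

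*(iv) There is a $v_1$, depending only on $r$, such that $P(v_1/r)\le v_1^M$.*

*Proof.* Write a labeling as $f=f^\circ+1_I$, where $I=f^{-1}(1)$. Then $I$ is independent, and $f^\circ$ is a labeling that vanishes on all edges meeting $I$. Moreover $\mathrm{wt}(f)=(a/r)^{|I|}\mathrm{wt}(f^\circ)$. This gives (i).

For fixed $f^\circ$, Theorem 4.1 bounds the sum of $(a/r)^{|I|}$ over the admissible sets $I$ by $(1+a)^{e_0(f^\circ)/\Delta}\le y^{e_0(f^\circ)/\Delta}$. This gives (ii).

For (iii), sample an independent set $I$ with probability proportional to $z^{|I|}$. Then $P'(z)/P(z)$ is the expected number of vertices that neither belong to $I$ nor have a neighbor in $I$. Hence
$$\frac{P'(z)}{P(z)}\ge|V|-(D+1)\,\mathbb E|I|=|V|-(D+1)\frac{zP'(z)}{P(z)}.$$
So $(\log P)'(z)\ge|V|/(1+(D+1)z)$. Integrate from $x/r$ to $v/r$.

For (iv), apply Lemma 5.4 and (5.5) to a hub of volume $v$, and put $q=\mathbb P(X\ne\mathbf 0)$. The first two entropies in Lemma 5.4 are at most $\log2$, and the third is at most $h(q)$. By (5.4),
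$$\frac{\log P(v/r)}M\le\log2+r\log\left(1+(v/r)^{1/r}\right).$$
As $v\to\infty$, the right side minus $\log v$ tends to $\log(2/r)<0$. ∎

### 5.4. Lower bound for the variational problem

*Proof of Theorem 5.1.* By (2.1), after decreasing $\varepsilon$ and increasing $D_0$, we may assume that $\varepsilon\le1/5$ and
$$\frac{m\log m_1}{m_1}\ge(1+4\varepsilon)L.\tag{5.7}$$
In particular, $m\to\infty$ as $D\to\infty$, and $m_1\le m^2$.

It suffices to treat $v\le v_1$. Indeed, suppose $v>v_1$ and put $y=v/v_1$. The case of volume $v_1$ and Lemma 5.6(iv) give
$$Z(w)-1\le y^M\big(Z(w/y)-1\big)\le y^Mv_1^M=v^M.$$
By Lemma 5.3, we may also assume $c<c_0$. Three cases remain.

**Case 1: $b\ge2$.** Put $y=\max\{1+a,b/2\}$, so that $1\le y\le v-1$. Lemma 5.6(ii) and (5.6) give
$$Z(w)\le\left((v-1)e^{O(1/m)}\right)^M\le v^M,$$
where the last step uses $v\le v_1$.

**Case 2: $b<2$ and $c\le1-m^{-1}\log^2m$.** Both $c^{1/\kappa-1}$ and $(b/r)^{1/\beta-1}$ are at most $m^{-3}$. So Lemma 5.5 gives
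$$\frac{\log Z(w^\circ)}M\le c^{1/\kappa}+r(b/r)^{1/\beta}\le\frac{b+c}{m^3}\le\frac{v-a}{1+m_1v}.$$
Parts (i) and (iii) of Lemma 5.6 now yield $Z(w)\le P(v/r)$.

**Case 3: $b<2$ and $1-m^{-1}\log^2m<c<c_0$.** Here we interpolate between Lemmas 5.3 and 5.5. Put $\eta=a+b$. We may assume $\eta>0$, since otherwise $Z(w)=1+v^M$.

Define $\ell$ by $\log\Psi(v)=\ell M/m$. Since $v\ge1/2$, Lemma 5.6(iii) gives $\log\Psi(v)\ge(M/m_1)\log(m_1/2)$. By (5.7) and $M\ge m_1$, it follows that
$$\ell\ge(1+3\varepsilon)L\qquad\text{and}\qquad m/M=o(\ell).\tag{5.8}$$
Also $\ell\ge m\log v$, so $v-1\le v\log v\le v_1\ell/m$. Therefore
$$\eta=v-c\lesssim\frac{\ell+\log^2m}m.\tag{5.9}$$

Let $w_y$ be obtained from $w$ by multiplying the weight of every nonconstant type by $y>0$. The function
$$\Phi(y)=\frac mM\log Z(w_y)$$
is nondecreasing, and by Hölder's inequality it is convex in $\log y$. We must show that $\Phi(1)\le\ell$. Consider
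$$y_-=\frac{\varepsilon\ell}{3m\eta},\qquad y_+=1+\frac1{2\eta}.$$

To bound $\Phi(y_-)$, raise the clique mass to $c_0$ and apply Lemma 5.3. This gives $Z(w_{y_-})\le2(c_0+\varepsilon\ell/(3m))^M$. By (5.8),
$$\Phi(y_-)\le(1+\varepsilon)L+\frac{\varepsilon\ell}3+o(\ell)\le\left(1-\frac\varepsilon2\right)\ell.$$
If $y_-\ge1$ we are done, so assume $y_-<1$.

At the other end, $y_+a\le a+1/2\le v$ and $y_+b\le5/2$. Lemma 5.6(i) and (5.6) give
$$\Phi(y_+)\le\ell+O(1).$$
Write $A=\log(1/y_-)$ and $B=\log y_+$. By convexity,
$$\Phi(1)\le\frac{B\,\Phi(y_-)+A\,\Phi(y_+)}{A+B}\le\ell+\frac{O(A)-\varepsilon\ell B/2}{A+B}.\tag{5.10}$$

By (5.8) and (5.9), $A=O(\log\log m)$. On the other hand, $\ell B\gtrsim\log m$. Indeed, if $\ell\le\sqrt m$, then (5.9) gives $\eta\lesssim m^{-1/2}$ and hence $B\gtrsim\log m$. If $\ell>\sqrt m$, then $\eta\le v_1$ gives $B\gtrsim1$. So the last fraction in (5.10) is negative for large $m$. ∎

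*Proof of Theorem 2.2.* The upper bound was proved in Section 2.3. Suppose that the lower bound fails. Then there are $v<v'<\sigma_H(\delta)$ and, along a subsequence, weighted $r$-graphs $W$ with $I_p(W)\le v\Lambda$ and $t(H,W)\ge(1+\delta)p^{|E|}$.

Since $m$ is large, $\Delta>(r-1)\lambda$. Proposition 4.2 and Theorem 5.1 give $1+\delta\le\Psi(v')$, which contradicts $v'<\sigma_H(\delta)$. ∎

### 5.5. Speculations about small degrees

Theorem 2.2 needs $D$ to be large, so it does not recover the known rates for the Pasch configuration or the Fano plane. We expect (1.1) to hold for every connected regular linear $r$-graph with $\Delta\ge2$, but we have not proved this. We have also not determined the true rate for the hypergraphs of Section 3.

Liu and Zhao remark that, for the Pasch configuration, 2-hubs (the permutations of the type $(1/2,1/2,0,\dots,0)$) are ruled out only by a final calculation. The following example shows that 2-regularity alone cannot rule them out.

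Let $r$ be large and even. Take a triangle with $r/2$ parallel edges on each side. Replace one edge by a path of length nine, and give the second, fourth, sixth and eighth edges of this path multiplicity $r-1$. The result is an $r$-regular multigraph on 11 vertices. Its dual $H$ is a connected 2-regular $r$-graph with $M=11/2$.

Fix the volume at $8$ and let $r\to\infty$. The sum in (2.2) behaves as follows.

* For the hub, labelings are matchings of the multigraph, and the sum tends to $9^4\cdot13=85293$.
* For the clique, the sum is $1+8^{11/2}<92684$.
* For the 2-hub, $z_{1/2}\sim4/r$ and labelings are unions of vertex-disjoint cycles, including cycles of length two. The sum tends to $9^4(1+6+8)=98415$.

So for $\delta=95000$ and all large even $r$, a 2-hub is strictly cheaper than both the clique and the hub.
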